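# On Regression with Noisy Covariates under Arbitrary Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component regression (PCR) is known to tolerate noisy covariates that are missing completely at random. We determine what can be predicted when the missing entries follow no model at all. The covariate matrix has $p$ columns and rank $r$, and the observation pattern may depend arbitrarily on this matrix. We ask only that the coordinates observed in each row retain a fraction $\rho$ of the energy of every vector in the row space. In this setting the covariates need not identify their own missing values, and PCR can be inconsistent.

We prove that accurate prediction remains possible. With $n$ labels, noise variance $\sigma^2$, and a coefficient vector of squared norm of order $r/p$, the minimax test error is
$$\sigma^2\Big(\frac{r}{\rho p}+\frac{r^2}{\rho n}\Big)$$
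up to logarithmic factors. The first term is the order of the error of an oracle that knows the factor loadings. That error is attained with leading constant one.

For fixed $r$ and $\rho$ and incoherent loadings, a polynomial-time algorithm attains this rate. Its error bound grows as $\rho^{-O(r)}$. We show that an exponent linear in $r$ is unavoidable for efficient algorithms, under standard conjectures on noisy parities. The results apply to synthetic controls in which the availability of donors is confounded.

## 1 Introduction

Covariates are seldom missing by chance. A physician orders the tests that a patient's condition suggests, and a region leaves a donor pool when its circumstances lead it to adopt a policy. The latent factors that drive the response also decide which covariates are recorded.

Agarwal, Shah, Shen and Song [1] showed that PCR predicts well from noisy and incomplete low-rank covariates, and used this to analyze synthetic controls. In their model, each entry is observed independently with a common probability. They left open the fast test rate, later obtained in [2], and dependence between the missingness and the noise. Other work allows patterns that contain a random sample [4] or large, fully observed blocks [5]. For arbitrary patterns, the best guarantee we know is that of Hazan, Livni and Mansour [6]. It requires noiseless covariates and a quasi-polynomial number of labels, so it is silent when $p\ge n$.

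This paper finds the minimax rate for arbitrary patterns with noisy covariates. The number of labels needed depends on $p$ only through logarithms.

### 1.1 Problem Statement

**Error-in-variables.** Let $G\subset[N]\times[p]$ be the set of observed positions, and let $S_i=\{j:(i,j)\in G\}$. We observe $G$ and
$$Z_{ij}=A_{ij}+\Xi_{ij}+\eta_{ij},\qquad (i,j)\in G .$$
Here $A$ has low rank, $\Xi$ is the error of the low-rank model, and $\eta$ is noise.

**Approximate linear model.** The responses are
$$Y_i=f_i+\epsilon_i,\qquad f=A\beta^*+\phi ,$$
where $\phi$ is the error of the linear model. We treat $A,\Xi,\beta^*,\phi$ as deterministic, so the law of $G$ may depend on all of them.

**Goal.** As in [1], the setting is transductive. Responses are observed on a uniformly random set $\Omega\subset[N]$ of size $n<N$, independent of everything else. We measure the error on the unlabeled rows:
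$$\mathrm{MSE}(\widehat Y)=\mathbb E\Big[\frac1{N-n}\sum_{i\notin\Omega}(\widehat Y_i-f_i)^2\Big].$$

### 1.2 Contributions

**Prediction needs no model of missingness.** We give an explicit estimator, anchored PCR, with test error $\widetilde O(\sigma^2r^2/(\rho\,(n\wedge p)))$ when $\|\beta^*\|^2\lesssim r/p$ (Theorem 3.1). It needs no propensity model, overlap, spectral gap or incoherence. The pattern may even react to earlier noise.

**The minimax rate.** Under Gaussian noise, one can match the error of an oracle that knows the loadings, up to an additional $\widetilde O(\sigma^2r^2/(\rho n))$ (Theorem 3.2). Both terms are necessary (Theorem 3.3).

**The cost of computation.** A sequence of convex programs attains the rate $1/(n\wedge p)$ with a factor exponential in $r$ (Theorem 3.4). A reduction from noisy parities shows that some such factor is needed (Theorem 3.5). The consequences of this reduction are the only results that rest on conjectures.

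**Synthetic controls.** Donors may enter and leave the pool for confounded reasons. One form of the guarantee makes no distributional assumption on the time factors (Corollary 4.1).

### 1.3 Organization of Paper

Section 2 describes the algorithms, Section 3 states the results, and Section 4 treats synthetic controls. Appendix A discusses related work. The other appendices contain the proofs.

## 2 Anchored Principal Component Regression

Throughout, $L=\log(4Np)$ and $\delta=(Np)^{-2}$. Clipping means truncation to $[-1,1]$. We write $\langle X,X'\rangle_G=\sum_{(i,j)\in G}X_{ij}X'_{ij}$ and $\|X\|_G^2=\langle X,X\rangle_G$.

**Aggregation.** Both algorithms end by combining a finite family $\mathcal E$ of *specialists*, following [14]. A specialist makes predictions in $[-1,1]$. It is active on a set of rows that is fixed before any label is read.

Give the specialists equal weights, and read the labeled rows $i_1,\dots,i_n$ in uniformly random order. Let $\hat y_t(i)$ be the weighted mean, after $t-1$ labels, of the specialists active at row $i$, or zero if there are none. On reading $Y_{i_t}$, multiply the weight of each specialist $g$ active at $i_t$ by
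$$\exp\Big(\frac{(Y_{i_t}-\hat y_t(i_t))^2-(Y_{i_t}-g(i_t))^2}{32\sigma^2}\Big).$$
Output $\widehat Y_i=\frac1n\sum_{t=1}^n\hat y_t(i)$.

**Algorithm 1.**

1. *De-noise.* Let $\widehat A$ minimize $\|Z-X\|_G$ over matrices $X\in[-1,1]^{N\times p}$ of rank at most $r$.
2. *Anchor.* Form one always-active specialist for each choice of a set $J\subset[p]$ with $|J|\le 68rL/\rho$, integer weights $m_j\in[p]$ for $j\in J$, and loadings $\bar v_j\in(\delta\mathbb Z\cap[-1,1])^r$ for $j\in J\cup\{0\}$. At row $i$ it predicts the clipped value of $\langle\hat u_i,\bar v_0\rangle$, where
$$\hat u_i\in\arg\min_{u\in[-1,1]^r}\sum_{j\in J\cap S_i}m_j(\widehat A_{ij}-\langle u,\bar v_j\rangle)^2 .$$
3. *Regress.* Aggregate these specialists.

**Intuition.** Step 1 is principal component analysis on the observed entries. Its fitted values are accurate on $G$, but its factors can be wrong. For example, suppose two groups of rows observe disjoint columns. Negating the factors and loadings of one group leaves the data unchanged. Only the labels can resolve such ambiguities.

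The loadings have $rp$ parameters, too many to learn from the labels. The key fact is that the de-noised values in about $r/\rho$ *anchor* columns determine the factors of all rows at once. Only about $r^2/\rho$ parameters then matter for prediction, however ambiguous the pattern is.

### 2.1 A Polynomial-Time Version

Let $\mu\ge1$ be the incoherence parameter of Property 3.4 below. Set
$$K=\mu r/\rho,\qquad Q=K^r/r!,\qquad d_k=2^{-k}\sqrt{Np},\qquad T=\lceil\log_2\sqrt{Np}\rceil .$$
For $J\subset[p]$, let $I_J=\{i:J\subset S_i\}$.

**Algorithm 2.** Start from $\widehat A^0=0$. For $k=0,\dots,T$:

1. For each size $1,\dots,r$, draw $\lceil 8QL\rceil$ independent uniform subsets of $[p]$ of that size.
2. For each drawn $J$, fit the observed entries in the rows $I_J$ by least squares, to additive accuracy one, over matrices
$$X^J=\widehat A^k_{I_J,J}W+E,\qquad \|W\|_F^2\le 6Kp,\quad \|E\|_*\le 6Kd_k .$$
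3. For each row $i$, choose among the drawn $J\subset S_i$ the fit with the smallest residual sum of squares in that row. Clip it to obtain row $i$ of $\widehat A^{k+1}$. Use zero if there is no such $J$.

Each pair $(k,J)$ with $J$ drawn in round $k$ gives a specialist, active on $I_J$. It runs the online ridge forecaster (F3) of Appendix B on its active rows, with features $\widehat A^k_{i,J}$, and clips the result. Aggregate these specialists.

## 3 Main Results

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The letters $C,c$ denote positive absolute constants.

### 3.1 Key Modeling Assumptions

**Property 3.1 (Bounded low-rank signal).** We have $1\le\operatorname{rank}(A)\le r\le N\wedge p$. All entries of $A$, $A\beta^*$ and $f$ lie in $[-1,1]$.

**Property 3.2 (Noise).** For some $\sigma\ge1$ and every deterministic matrix $X$,
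$$\mathbb E\exp\big(\langle\eta,X\rangle_G-\tfrac12\sigma^2\|X\|_G^2\big)\le1 .$$
The $\epsilon_i$ are independent of each other and of $(G,\eta)$, and $\mathbb Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Remark 3.1.** The condition on $\eta$ holds if $\eta$ is a sub-Gaussian vector given $G$. This allows correlation across rows and columns, as well as the binary covariates considered in [1].

It also holds for adaptive patterns. Suppose entries are visited in a fixed order, and the decision to observe each one depends on $A$ and on earlier noise. If each noise term is centered and $\sigma$-sub-Gaussian given the past and that decision, iterated conditioning gives the inequality.

**Property 3.3 (Informative rows).** For some $\rho\in(0,1]$, almost surely,
$$\sum_{j\in S_i}x_j^2\ge\rho\|x\|^2\quad\text{for all }i\in[N]\text{ and all }x\text{ in the row space of }A. \tag{1}$$

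This is the regularity condition of [6]. It says that a statistician who knew the row space could stably reconstruct each row.

The next property is used only for Algorithm 2. The *leverage scores* $\ell_1,\dots,\ell_p$ are the diagonal entries of the orthogonal projection onto the row space.

**Property 3.4 (Incoherence).** For some $\mu\ge1$, $\max_j\ell_j\le\mu r/p$ and $\|\beta^*\|^2\le\mu r/p$.

**Remark 3.2.** These properties cover the well-balanced model of [1]. If the smallest nonzero singular value of $A$ has square at least $Np/(\mu r)$, then Property 3.1 implies Property 3.4 for the minimum-norm $\beta^*$.

If, in addition, entries are observed independently with any probabilities of at least $2\rho$, then (F1) shows that (1) fails with probability at most $Nr\,e^{-\rho p/(4\mu r)}$. Theorems 3.1 and 3.4 remain valid after adding four times this probability.

Adversarial patterns are covered too. Suppose every unit vector in the row space has at most $ap/2$ coordinates with $x_j^2<\kappa/p$. Then *every* pattern with at least $ap$ entries per row satisfies (1), with $\rho=\kappa a/2$.

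### 3.2 Test Prediction Error

**Theorem 3.1 (Arbitrary missingness).** Under Properties 3.1–3.3, Algorithm 1 satisfies
$$\mathrm{MSE}(\widehat Y)\le C\Big[\frac{\sigma^2\|\beta^*\|^2\,rL}{\rho}\Big(1+\frac pN\Big)+\frac{\sigma^2r^2L^2}{\rho n}+\frac{\|\beta^*\|^2\|\Xi\|_F^2}{\rho N}+\frac{\|\phi\|^2}{N}\Big].$$

The proof is in Appendix D.

*Interpretation.* The four terms come from covariate noise, learning the anchor loadings, and the two model errors. When $\|\beta^*\|^2\lesssim r/p$, the first two are $O(\sigma^2r^2L^2/(\rho\,(n\wedge p)))$. For comparison, the bound in [1] for random patterns has a factor $\rho^{-4}$ and a test term of order $n^{-1/2}$. If $\eta=\Xi=0$, the proof replaces the first term by $\|\beta^*\|^2/(\rho N)$.

### 3.3 Minimax Rate

In this subsection $G$ is deterministic, $\Xi=0$, $\phi=0$, and all noise terms are independent $\mathcal N(0,\sigma^2)$. Let $\Theta_G$ be the set of pairs $(A,\beta^*)$ that satisfy Properties 3.1 and 3.3 with $\|\beta^*\|\le B$.

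An oracle that knows the row space and $\beta^*$ can use the best linear unbiased predictor in each row. Its error is
$$\mathrm{Or}(A,\beta^*)=\frac{\sigma^2}N\sum_{i=1}^N\min\{\|w\|^2:\ \operatorname{supp}w\subset S_i,\ Aw=A\beta^*\}.$$
Each minimum is at most $B^2/\rho$, because (1) gives $|\langle x,\beta^*\rangle|\le B\rho^{-1/2}\|x_{S_i}\|$ on the row space.

**Theorem 3.2 (Oracle inequality).** For every $G$ and $\alpha\in(0,1]$ there is an estimator such that, for all $(A,\beta^*)\in\Theta_G$,
$$\mathrm{MSE}(\widehat Y)\le(1+\alpha)\,\mathrm{Or}(A,\beta^*)+\frac{C\sigma^2}{\rho}\Big(\frac{B^2rpL}{\alpha N}+\frac{r^2L^2}{n}\Big).$$

Define the minimax error $R^*=\sup_G\inf_{\widehat Y}\sup_{\Theta_G}\mathrm{MSE}(\widehat Y)$.

**Theorem 3.3 (Lower bound).** Let $r\ge2$, $r/p\le\rho\le1/4$ and $B^2\ge2r/p$. With $\tau=\sigma^2B^2/\rho$,
$$R^*\ge\max\Big\{\frac{\tau}{1+\pi^2\tau},\ c\min\Big(\frac{\sigma^2r^2}{\rho n},\frac1{\log 2r}\Big)\Big\}.$$

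The proofs are in Appendices E and F. Together they give the following.

**Corollary 3.1.** In the setting of Theorem 3.3, let $B^2=\mu r/p$ for a fixed $\mu\ge2$, and put
$$\mathcal R=\sigma^2\Big(\frac r{\rho p}+\frac{r^2}{\rho n}\Big).$$
Then $c\min(\mathcal R,1/L)\le R^*\le C\mu L^2\mathcal R$. If $\tau\to0$ and $n/(rpL^2)\to\infty$, then $R^*=(1+o(1))\,\sigma^2B^2/\rho$.

*Interpretation.* The result holds for every relation between $n$ and $p$. In the worst case, not knowing the loadings costs as much as fitting $r^2/\rho$ regression coefficients. Unlabeled data cannot remove this cost, since the lower bound holds for every $N$.

### 3.4 Computation

**Theorem 3.4 (Polynomial time).** Let Properties 3.1–3.4 hold with $\rho p\ge\mu r$. Algorithm 2 runs in time $(e\mu/\rho)^r\,\mathrm{poly}(N,p)$ and satisfies
$$\mathrm{MSE}(\widehat Y)\le\Big(\frac{C\mu}{\rho}\Big)^{3r+4}L^5\Big(\frac{\sigma^2}{n\wedge p}+\frac{\|\Xi\|_F^2}{Np}+\frac{\|\phi\|^2}N\Big).$$

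The proof is in Appendix G. The running time is polynomial in $N$ and $p$ whenever the bound is below one.

To explain the exponent, consider the *noisy parity problem* $\mathsf P(k,m,n)$. There is an unknown $z\in\{\pm1\}^{k\times m}$. An example is a uniform $a\in[m]^k$ with label $\prod_t z_{t,a_t}$, flipped with probability $1/4$. Given $n$ examples and a fresh $a$, one must guess its parity with probability at least $3/4$, for every $z$.

**Theorem 3.5 (Reduction).** Let $r=k+1$, $\rho=1/(4mr^2)$, $\mu=4r$, $\sigma=1$ and $N=n+1\ge r$. Let $p$ be any multiple of $rm$. Suppose an estimator has $\mathrm{MSE}\le1/16$ on all instances that satisfy Properties 3.1–3.4 and have $\eta,\Xi,\phi$ equal to zero. Then one call to it solves $\mathsf P(k,m,n)$.

The proof is in Appendix H.

*Interpretation.* The case $m=2$ contains learning parity with noise, which is conjectured to need superpolynomial time [24]. Under that conjecture, no efficient estimator has error $\mathrm{poly}(r,\mu,1/\rho,L)\,(n\wedge p)^{-c}$ for any $c>0$, even with half of the entries observed.

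For fixed $k\ge3$, polynomial-time algorithms are conjectured to need $m^{k/2-o(1)}$ examples [25, 26]. Efficient estimators then need $\rho^{-(r-1)/2+o(1)}$ labels. Algorithm 1 needs only $\widetilde O(1/\rho)$.

### 3.5 Discussion

**PCR itself fails.** In Appendix H, take $k=m=2$, $z_{t,1}=1$ and $z_{t,2}=-1$. The covariates are noiseless, of rank three, and half observed. There are four types of rows, indexed by $(a_1,a_2)$.

With any number of components, the fitted value of PCR is a linear function of the zero-filled row. It therefore has the form $h_1(a_1)+h_2(a_2)$, even if the missingness indicators are added as covariates. Such a function is orthogonal to $f$, so its squared error, averaged over the four types, is at least $1/4$. Both of our algorithms are consistent here.

**An entry cannot be selected on its own noise.** Let $A_{ij}=f_i\in\{\pm1\}$, let $\eta_{ij}$ be independent random signs, and observe an entry exactly when $Z_{ij}=0$. Condition (1) holds with $\rho=1/3$ and high probability when $p\gg\log N$. Yet the law of the observed covariates does not depend on $f$. Some restriction like Property 3.2 is therefore necessary.

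## 4 Anchored PCR and Synthetic Controls

Let rows be periods and columns be donors, and let $f_i$ be the mean untreated outcome of the target in period $i$. Then $S_i$ is the set of donors that are untreated and recorded in period $i$. Property 3.3 ensures that the available donors can form a synthetic control in every period. Its weights may change over time, and no donor needs to be available throughout.

Suppose first that periods are exchangeable and that the properties hold conditionally on the latent matrices. After a random permutation of the rows, the pre-intervention periods form a uniform subset. The bounds of Theorems 3.1 and 3.4, averaged over the latent matrices, then apply to the post-intervention error.

The next result does not need exchangeability.

**Corollary 4.1.** Suppose the untreated outcome $Y_i$ is available with probability $q_i$, independently across periods and of $(G,\eta,\epsilon)$. The $q_i$ are unknown and may depend on $A$ and $f$. Read the labels chronologically, and let $\widehat Y_i$ be the aggregated prediction from the labels before period $i$. Under the hypotheses of Theorem 3.1 or 3.4,
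$$\frac1N\sum_{i=1}^Nq_i\,\mathbb E(\widehat Y_i-f_i)^2$$
obeys the bound of that theorem with $n=N$.

*Proof.* The sum is the expected cumulative error on the random list of labeled periods. The proofs of both theorems establish inequality (3) below for every list. ∎

*Interpretation.* With $q_i\equiv1$, this bounds the counterfactual error in the first treated period, averaged over the intervention date. That criterion is taken from Chen [13].

## 5 Conclusion

**Summary of contributions.** If the observed covariates would suffice for an oracle that knows the loadings, they also suffice without that knowledge. The additional error is of order $\sigma^2r^2/(\rho n)$, up to logarithms. Under standard conjectures, efficient computation requires a further factor exponential in the rank.

**Limitations.** Algorithm 1 is an exhaustive search, and Theorem 3.2 is an existence result. The bounds need not match when $\|\beta^*\|^2\gg r/p$. We have not closed the logarithmic gaps, or the gap between the computational exponents of about $r/2$ and $3r$.

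## Appendix A. Related Works

**Principal component regression.** The analyses in [1, 2, 3] take covariates to be missing completely at random. In [4], an adversary may reveal further entries on top of a random sample. Noisy but complete covariates are treated in [7, 12], and adaptively collected ones in [8].

**Prediction under arbitrary patterns.** Property 3.3 and the idea of competing with a predictor that knows the subspace come from [6]. That paper also observes that matrix completion is neither necessary nor sufficient for prediction. In our notation, it needs $p^{O(\rho^{-1/2}\log(1/(\rho\varepsilon)))}$ labels for excess risk $\varepsilon$, with noiseless covariates. Its bound is free of the rank and covers general Lipschitz losses. Without low rank, the bounds in [11] depend on the complexity of the distribution of patterns, which can be exponential in $p$.

**Matrix estimation.** Informative patterns are handled through restrictions on the selection mechanism in [9, 10], and through large observed blocks in [5]. We borrow the notion of anchor columns from [5]. These works estimate the missing entries, and [5, 9] also give limit distributions. In our setting the covariates need not identify those entries.

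**Techniques.** We use leverage-score sampling [21], volume sampling [22] and the method of mixtures [20]. Bounding mutual information by metric entropy, as in Appendix E, goes back to [23].

## Appendix B. Useful Theorems Known from Literature

**(F1) Matrix Chernoff [16].** Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|_{\rm op}\le R$ and $\sum_j\mathbb EX_j\succeq aI$. Then $\sum_jX_j\succeq aI/2$ with probability at least $1-de^{-a/(8R)}$.

**(F2) I-MMSE [17].** Let $X$ be a bounded random vector, and let $Z^{(t)}$ be $X$ plus independent $\mathcal N(0,I/t)$ noise. Then
$$I(X;Z^{(\gamma)})=\tfrac12\int_0^\gamma\mathbb E\|X-\mathbb E[X\mid Z^{(t)}]\|^2\,dt .$$

**(F3) Vovk–Azoury–Warmuth [15, Theorem 11.8].** For $x_t\in[-1,1]^d$, the forecaster $\tilde y_t=x_t^\top(I+\sum_{s\le t}x_sx_s^\top)^{-1}\sum_{s<t}y_sx_s$ satisfies, for every $w$,
$$\sum_{t\le n}\big[(\tilde y_t-y_t)^2-(\langle w,x_t\rangle-y_t)^2\big]\le\|w\|^2+d\log(1+n)\max_ty_t^2 .$$

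**(F4) Van Trees [19].** If $\theta$ has density $\cos^2(\pi\theta/2)$ on $[-1,1]$ and $X\sim\mathcal N(\theta,\tau)$, every estimator of $\theta$ has Bayes risk at least $\tau/(1+\pi^2\tau)$.

**(F5) Minimax theorem [18].** Let $F(x,y)$ be convex and lower semicontinuous in $x$ on a compact convex set, and affine and continuous in $y$ on a convex set. Then $\min_x\sup_yF=\sup_y\min_xF$.

**(F6) Bounded factorization.** A matrix of rank $d$ with entries in $[-b,b]$ equals $UV^\top$, where $U$ has $d$ independent columns with entries in $[-b,b]$, and $V$ has entries in $[-1,1]$. To see this, take for $U$ the $d$ columns of largest volume and apply Cramer's rule.

Apply (F6) to $[A\beta^*,A]$ and pad with zero columns. This gives $A=UV^\top$ with $U\in[-1,1]^{N\times r}$, $V\in[-1,1]^{p\times r}$ and $v_0:=V^\top\beta^*\in[-1,1]^r$. The column space of $V$ is the row space of $A$, and $Aw=A\beta^*$ holds exactly when $V^\top w=v_0$. We write $u_i$ and $v_j$ for the rows of $U$ and $V$.

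## Appendix C. Helper Lemmas

### C.1 Noise

Let $\mathcal X$ be the set of $N\times p$ matrices of rank at most $2r$ with entries bounded by $4p^2$. Define
$$s=\sup_{X\in\mathcal X}\frac{|\langle Z-A,X\rangle_G|}{1+\|X\|_G}.$$

**Lemma C.1.** We have $\mathbb Es^2\le C\sigma^2r(N+p)L+2\|\Xi\|_F^2$. Also, $|\langle Z-A,E\rangle_G|\le2s\|E\|_*$ for every matrix $E$.

*Proof.* The second claim follows from the singular value decomposition, since rank-one matrices of unit norm lie in $\mathcal X$. For the first, $\Xi$ contributes at most $\|\Xi\|_F$ to $s$, so it suffices to treat $\eta$.

Apply Property 3.2 to $aX$ and integrate over $a\sim\mathcal N(0,\sigma^{-2})$. Using $\|X\|_G\le\|X\|_F$, we obtain
$$\mathbb E\exp\Big(\frac{\langle\eta,X\rangle_G^2}{2\sigma^2(1+\|X\|_G^2)}\Big)\le(1+\|X\|_F^2)^{1/2}. \tag{2}$$
Taking $X$ with a single entry equal to one shows that $\mathbb E\|\eta\|_G^2\le C\sigma^2Np$.

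Factor each $X\in\mathcal X$ by (F6), and round the factors toward zero to multiples of $(Np)^{-5}/10$. This moves $X$ by at most $1/(Np)$ in Frobenius norm. The rounded matrices form a set $\mathcal X'$ with $\log|\mathcal X'|\le Cr(N+p)L$. By (2) and Jensen's inequality,
$$\mathbb E\max_{X\in\mathcal X'}\frac{\langle\eta,X\rangle_G^2}{1+\|X\|_G^2}\le C\sigma^2r(N+p)L .$$
Rounding changes $\langle\eta,X\rangle_G$ by at most $\|\eta\|_G/(Np)$, and it changes $1+\|X\|_G$ by a factor of at most two. ∎

### C.2 Aggregation

**Lemma C.2.** Condition on everything except $\epsilon$. For any list of distinct rows $i_1,\dots,i_n$ and any specialist $g$, whose predictions may depend on earlier labels,
$$\mathbb E\sum_{t:\ g\text{ active at }i_t}\big[(\hat y_t(i_t)-f_{i_t})^2-(g(i_t)-f_{i_t})^2\big]\le32\sigma^2\log|\mathcal E| .$$

*Proof.* Let $a=1/(32\sigma^2)$ and start each weight at $1/|\mathcal E|$. At a given step, put $x=g-\hat y$ and $z=2a(f-\hat y)x$ for an active specialist. Then $|z|\le1/4$ and $z^2\le ax^2/2$.

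Its weight is multiplied by $\exp(z+2a\epsilon x-ax^2)$. The conditional mean of this factor is at most
$$\exp(z+2a^2\sigma^2x^2-ax^2)\le e^{z-z^2}\le1+z .$$
The weighted mean of $z$ over the active specialists is zero. Hence the total weight is a supermartingale, and the final weight of $g$ has mean at most one. Take logarithms, apply Jensen's inequality, and use $\mathbb E\epsilon_i=0$. ∎

**Lemma C.3.** Suppose a random vector $\chi\in\mathbb R_+^N$ and a number $D$, neither depending on the list, satisfy
$$\mathbb E\sum_t(\hat y_t(i_t)-f_{i_t})^2\le\sum_t\mathbb E\chi_{i_t}+D \tag{3}$$
for every list of distinct rows. Then $\mathrm{MSE}(\widehat Y)\le\mathbb E\|\chi\|_1/N+D/n$.

*Proof.* Let $i^*$ be a uniform unlabeled row. The sequences $(i_1,\dots,i_{t-1},i^*)$ and $(i_1,\dots,i_t)$ have the same law. By convexity, the MSE is at most $1/n$ times the left side of (3), averaged over the list. Each $i_t$ is uniform on $[N]$. ∎

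### C.3 Anchors

**Lemma C.4.** Let $U\in[-1,1]^{N\times r}$, $V\in[-1,1]^{p\times r}$ and $v_0=V^\top\beta\in[-1,1]^r$. Suppose (1) holds on the column space of $V$. For any matrix $\widehat A$, some specialist $g$ built from $\widehat A$ in Step 2 of Algorithm 1 satisfies, before clipping,
$$\sum_i(g(i)-\langle u_i,v_0\rangle)^2\le\frac{128\|\beta\|^2}\rho\big(1+\|\widehat A-UV^\top\|_G^2\big)+2 .$$

*Proof.* Let $\Delta=\widehat A-UV^\top$. Let $b_j$ be the rows of a matrix whose columns form an orthonormal basis of the column space of $V$. Put $\ell_j=\|b_j\|^2$, so that $\sum_j\ell_j\le r$.

**Step 1: choosing the anchors.** Let $m_j$ be $\lfloor\rho/(8\ell_jL)\rfloor$, truncated to $[1,p]$. Put each $j$ in $J$ independently with probability $1/m_j$. Then $\mathbb E|J|\le1+16rL/\rho\le17rL/\rho$.

Define $|x|_i^2=\sum_{j\in J\cap S_i}m_jx_j^2$ and $\Sigma_i=\sum_{j\in S_i}b_jb_j^\top\succeq\rho I$. The matrices
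$$m_j\mathbf 1\{j\in J\}\,\Sigma_i^{-1/2}b_jb_j^\top\Sigma_i^{-1/2},\qquad j\in S_i,$$
have means that sum to $I$. Those with $m_j>1$ have norm at most $1/(8L)$. Those with $m_j=1$ are deterministic and can be split into pieces of at most that norm.

By (F1) and a union bound over rows, with probability at least $1-Nre^{-L}\ge3/4$,
$$|x|_i^2\ge\tfrac12\rho\|x\|^2\quad\text{for all }i\text{ and all }x\text{ in the column space of }V. \tag{4}$$
By Markov's inequality, each of the events $|J|\le68rL/\rho$ and $\sum_i|\Delta_{i\cdot}|_i^2\le4\|\Delta\|_G^2$ also has probability at least $3/4$. Fix a set $J$ for which all three hold.

**Step 2: prediction.** Let $\bar v_j$ be a grid point within $\delta$ of $v_j$ in each coordinate. Replacing $v_j$ by $\bar v_j$ moves $Vu$ by at most $r\delta p$ in the seminorm $|\cdot|_i$, for every $u\in[-1,1]^r$. Since $u_i$ is feasible in the definition of $\hat u_i$,
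$$|V(\hat u_i-u_i)|_i\le2|\Delta_{i\cdot}|_i+2r\delta p .$$
By (4),
$$\langle\hat u_i-u_i,v_0\rangle^2=\langle V(\hat u_i-u_i),\beta\rangle^2\le\frac{16\|\beta\|^2}{\rho}\big(|\Delta_{i\cdot}|_i^2+r^2\delta^2p^2\big).$$
Finally, $|\langle\hat u_i,\bar v_0-v_0\rangle|\le r\delta$. Sum over $i$ and use $Nr^2\delta^2p^2\le1$. ∎

## Appendix D. Proof of Theorem 3.1

Let $d=\|\widehat A-A\|_G$. Optimality of $\widehat A$ gives
$$d^2\le2\langle Z-A,\widehat A-A\rangle_G\le2s(1+d),$$
so $d\le2s+1$.

Let $g$ be the specialist closest to $f$, and put $\chi_i=(g(i)-f_i)^2$. Clipping cannot increase the distance to $f$. Lemmas C.4 and C.1 therefore give
$$\mathbb E\|\chi\|_1\le\frac{C\|\beta^*\|^2}\rho\big(\sigma^2r(N+p)L+\|\Xi\|_F^2\big)+4+2\|\phi\|^2 .$$
There are at most $68rL/\rho$ anchors, each described by $CrL$ bits. Hence $\log|\mathcal E|\le Cr^2L^2/\rho$. Lemma C.2 gives (3) with $D=C\sigma^2r^2L^2/\rho$, and Lemma C.3 completes the proof. ∎

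## Appendix E. Proof of Theorem 3.2

The proof of Theorem 3.1 pays for all $r(N+p)$ parameters of $A$. But Lemma C.4 only needs $\widehat A$ to be close to *some* matrix with the correct loadings. For a Bayes estimator, this distance is controlled by the entropy of the loadings alone. Write $\lambda=B^2/\rho$.

**Step 1: reduction to priors.** Estimators with values in $[-1,1]^N$ form a convex, weakly compact subset of $L^2(\nu;\mathbb R^N)$, where $\nu$ is a dominating probability measure. The risk is convex and norm-continuous on this set, hence weakly lower semicontinuous.

By (F5), it suffices to bound the Bayes value of $\mathrm{MSE}-(1+\alpha)\mathrm{Or}$ for every finitely supported prior on $\Theta_G$. Randomized estimators are allowed, by Jensen's inequality.

Fix such a prior, and factor each support point as in Appendix B. Partition the possible values of $(V,v_0)$ into cubes of side $\delta$, and let $\mathsf C$ be the cube containing the true value. Its entropy is at most $CrpL$. In each occupied cube, choose a support point with the smallest oracle error, and call its loadings $(V^\circ,v_0^\circ)$. These are functions of $\mathsf C$.

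**Step 2: de-noising.** Let $X=(A_{ij})_{(i,j)\in G}$. Apply (F2) with and without conditioning on $\mathsf C$, and subtract. This gives
$$\frac12\int_0^{\sigma^{-2}}\mathbb E\big\|\mathbb E[X\mid Z^{(t)},\mathsf C]-\mathbb E[X\mid Z^{(t)}]\big\|^2dt=I(\mathsf C;Z^{(\sigma^{-2})})\le CrpL .$$
So the integrand is at most $C\sigma^2rpL/\alpha$ at some $t$ with $\sigma^2\le1/t\le(1+\alpha)\sigma^2$.

Obtain $Z'=Z^{(t)}$ by adding independent noise to $Z$. Put $\widehat A=\mathbb E[A\mid Z']$, and run Steps 2 and 3 of Algorithm 1. Let $\widetilde A,\widetilde U,\tilde f$ be the conditional means of $A,U,f$ given $(Z',\mathsf C)$. We have shown that
$$\mathbb E\|\widehat A-\widetilde A\|_G^2\le C\sigma^2rpL/\alpha .$$

**Step 3: anchors.** Entrywise, $\widetilde A$ is within $r\delta$ of $\widetilde UV^{\circ\top}$, and $\tilde f$ is within $r\delta$ of $\widetilde Uv_0^\circ$. Let $g$ be the specialist closest to $\tilde f$. Lemma C.4, applied to $(\widetilde U,V^\circ,v_0^\circ)$, gives
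$$\mathbb E\|g-\tilde f\|^2\le C\lambda\sigma^2rpL/\alpha+C .$$

**Step 4: comparison with the oracle.** Let $w_i^\circ$ be the oracle weights of the chosen support point. Then $V^{\circ\top}w_i^\circ=v_0^\circ$ and $\|w_i^\circ\|^2\le\lambda$.

The predictor $\langle w_i^\circ,Z'_{i\cdot}\rangle$ is a function of $(Z',\mathsf C)$. Given the true parameter, its variance is at most $(1+\alpha)\sigma^2\|w_i^\circ\|^2$, and its bias is at most $r\delta(1+\sqrt{\lambda p})$ in absolute value. The conditional mean $\tilde f_i$ does at least as well. By the choice of support point,
$$\mathbb E\|\tilde f-f\|^2\le(1+\alpha)N\,\mathbb E\,\mathrm{Or}(A,\beta^*)+2(1+\lambda).$$
Since $g$ is a function of $(Z',\mathsf C)$,
$$\mathbb E\|g-f\|^2=\mathbb E\|g-\tilde f\|^2+\mathbb E\|\tilde f-f\|^2 .$$
Apply Lemmas C.2 and C.3 with $\chi_i=(g(i)-f_i)^2$ and $D=C\sigma^2r^2L^2/\rho$. ∎

## Appendix F. Proof of Theorem 3.3

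### F.1 The Oracle Term

Let every row observe the first $\lfloor p/2\rfloor$ columns. Choose $v\in[-1,1]^p$ with $\|v\|^2=B^{-2}$ and exactly a fraction $\rho$ of its energy on those columns. This is possible because $B^{-2}\le p/4$.

Take $A=fv^\top$ and $\beta^*=v/\|v\|^2$, with the $f_i$ drawn independently from the prior in (F4). For an unlabeled row, the data reveal $f_i$ only through one $\mathcal N(f_i,\tau)$ statistic. Now apply (F4).

### F.2 The Labeling Term

**Step 1: construction.** Let $h$ be a power of two with $r/4<h\le r/2$, and let $x_1,\dots,x_h\in\{\pm1\}^h$ be orthogonal. Put
$$k=\lfloor1/(4\rho)\rfloor\ge1,\qquad b=\lfloor p/(3kh)\rfloor\ge1 .$$
For $a\in[k]$, draw independent uniform sign matrices $z_a\in\{\pm1\}^{h\times h}$, and set
$$\Gamma_a=h^{-3/2}\sum_{m,t}z_{a,m,t}\,x_mx_t^\top .$$
Call $z_a$ *typical* if $\|\Gamma_a\|_{\rm op}\le\kappa$ and $\max_t\|\Gamma_ax_t\|_\infty\le\kappa$, where $\kappa=C\sqrt{\log2r}$. We have $\|\Gamma_a\|_{\rm op}=\|z_a\|_{\rm op}/\sqrt h$, and each entry of $\Gamma_ax_t$ is a normalized sum of $h$ independent signs. The bound $\mathbb E\|z_a\|_{\rm op}\le C\sqrt h$ [27, Section 4.4] and Hoeffding's inequality show that $z_a$ is typical with probability at least $7/8$.

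For an amplitude $\theta\le1/(2\kappa)$, let $\Lambda_a=\theta\Gamma_a$ if $z_a$ is typical, and $\Lambda_a=0$ otherwise.

A row has factors $(y,y')\in\mathbb R^h\times\mathbb R^h$. The columns are the linear forms
$$y_l\qquad\text{and}\qquad y'_l-\omega(\Lambda_ay)_l,\qquad l\in[h],\ a\in[k],\ \omega=\pm1,$$
each repeated $b$ times. The remaining columns are zero. The mean response is $h^{-1/2}\sum_ly'_l$. It is obtained by putting equal weights on the columns of the second kind, so
$$\|\beta^*\|^2=\frac1{2kb}\le\frac{3h}p\le B^2 .$$

Assign the rows cyclically to the $kh^2$ types $(a,m,t)$. A row of this type has $y=x_t$ and $y'=x_m\circ\Lambda_ax_t$, where $\circ$ is the entrywise product. It observes all columns of the first kind, and the columns $(l,a,\omega)$ with $\omega=(x_m)_l$.

The observed means are $x_t$ and zeros, so the law of $(G,Z)$ does not depend on the signs. All entries of $A$ lie in $[-1,1]$. If $z_a$ is typical, the mean response is $\theta z_{a,m,t}$, and otherwise it is zero.

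**Step 2: checking (1).** For any $(y,y')$, the observed energy is $b(\|y\|^2+\|y'-x_m\circ\Lambda_ay\|^2)$. The total energy is
$$b\Big(\|y\|^2+2k\|y'\|^2+2\sum_{a'}\|\Lambda_{a'}y\|^2\Big).$$
Since $\|\Lambda_{a'}\|_{\rm op}\le1/2$, the total is at most $4k\le1/\rho$ times the observed energy.

**Step 3: the Bayes risk.** Take a uniform unlabeled row, of type $(a,m,t)$. The number of labeled rows of this type has mean at most $n/(kh^2)$. It is therefore at most $2n/(kh^2)$ with probability at least $1/2$.

Reveal all signs except $z_{a,m,t}$. With probability at least $3/4$, independently of $\Omega$, the matrix $z_a$ is typical for both values of that sign. Choose
$$\theta^2=\min\{1/(4\kappa^2),\ \sigma^2kh^2/(2n)\}.$$
On the two events above, any guess of the sign is wrong with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The Bayes risk is thus at least $\frac38\Phi(-1)\theta^2$. Finally, $kh^2\ge r^2/(128\rho)$. ∎

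## Appendix G. Proof of Theorem 3.4

Let $r_0=\operatorname{rank}(A)$, $\lambda=K/p$, $M=r\lceil8QL\rceil$ and $\Delta^k=\widehat A^k-A$. In this proof, write $A=UV^\top$ with $V^\top V=I_{r_0}$, and let $v_0=V^\top\beta^*$. With $\Sigma_i=\sum_{j\in S_i}v_jv_j^\top$, Properties 3.3 and 3.4 give
$$v_j^\top\Sigma_i^{-1}v_j\le\lambda\qquad(0\le j\le p).$$

**Step 1: every row has good anchors.** If $(v_j)_{j\in J}$ is a basis, let $c_J(v)$ be the coordinates of $v$ in it. Let $W_J$ have columns $c_J(v_1),\dots,c_J(v_p)$, so that $A=A_{\cdot J}W_J$. Call such a set $J$ *good in round $k$* if
$$\|W_J\|_F^2\le6Kp,\qquad\|c_J(v_0)\|^2\le6K,\qquad\sum_{(i,j)\in G:\ j\in J}(\Delta^k_{ij})^2\le6\lambda\|\Delta^k\|_G^2 .$$

Fix a row $i$. By the Cauchy–Binet formula, $P(J)=\det(V_J)^2/\det\Sigma_i$ is a probability distribution on the $r_0$-subsets of $S_i$. Hadamard's inequality gives $P(J)\le\lambda^{r_0}$. For $j\in S_i$,
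$$P(j\in J)=1-\frac{\det(\Sigma_i-v_jv_j^\top)}{\det\Sigma_i}=v_j^\top\Sigma_i^{-1}v_j\le\lambda .$$
By Cramer's rule, $\det(V_J)^2\|c_J(v)\|^2$ is the sum of the squared determinants obtained by replacing one row of $V_J$ by $v$. Each set of $r_0-1$ retained rows arises from at most $p$ sets $J$. Hence
$$\mathbb E_P\|c_J(v)\|^2\le p\,\frac{\det(\Sigma_i+vv^\top)-\det\Sigma_i}{\det\Sigma_i}=p\,v^\top\Sigma_i^{-1}v .$$

By Markov's inequality, each of the three conditions fails with $P$-probability at most $1/6$. So $S_i$ has at least $\lambda^{-r_0}/2$ good subsets. A uniform $r_0$-subset of $[p]$ is one of them with probability at least $r_0!/(2K^{r_0})\ge1/(2Q)$, where we used $K\ge r$.

The draws in round $k$ are independent of $\Delta^k$ and $G$. Thus, outside an event of probability at most $N(T+1)e^{-4L}$, every $S_i$ contains a drawn good set in every round. On the exceptional event, set $\chi\equiv4$. This adds at most $1/p$ to $\mathbb E\|\chi\|_1$. From now on we work outside this event.

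**Step 2: the error contracts.** Suppose $\|\Delta^k\|_G\le d_k$, and put $R=6Kd_k$. For a good $J$, the rows $I_J$ of $A$ equal
$$\widehat A^k_{I_J,J}W_J-\Delta^k_{I_J,J}W_J .$$
Since $I_J\times J\subset G$, the last term has nuclear norm at most $\sqrt{6\lambda}\,d_k\sqrt{6Kp}=R$. So the truth is feasible in the program for $J$.

For any drawn $J$, good or not, and any $I\subset I_J$, let $H_{J,I}$ equal $X^J-A$ on the rows $I$ and zero elsewhere. It is the sum of a matrix in $\mathcal X$ and a matrix of nuclear norm at most $R$. The entry bound defining $\mathcal X$ holds because $r\le K\le p$. By the definition of $s$ and Lemma C.1,
$$|\langle Z-A,H_{J,I}\rangle_G|\le s(1+\|H_{J,I}\|_G+3R).$$
Let $F(J,I)=\|H_{J,I}\|_G^2-2\langle Z-A,H_{J,I}\rangle_G$. This is the residual sum of squares of $X^J$ on the rows $I$, minus that of $A$, and it is additive in $I$. With $\zeta=2s^2+2s+6sR$,
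$$F(J,I)\ge\tfrac12\|H_{J,I}\|_G^2-\zeta . \tag{5}$$

If $J$ is good, feasibility gives $F(J,I_J)\le1$. Applying (5) to $I_J\setminus I$ then gives $F(J,I)\le1+\zeta$ for every $I\subset I_J$. Assigning each row to a good set therefore has total excess at most $M(1+\zeta)$.

The assignment made by the algorithm does at least as well. Apply (5) to its at most $M$ parts, and recall that clipping only reduces the error. With $\bar s=1+s$, we get
$$\|\Delta^{k+1}\|_G^2\le2M(1+2\zeta)\le8M\bar s^2+144MK\bar s\,d_k .$$
If $d_k\ge1000MK\bar s$, the right side is at most $d_k^2/4=d_{k+1}^2$. Since $\|\Delta^0\|_G\le d_0$ and $d_T\le1$, some round $k^*\le T$ has
$$\|\Delta^{k^*}\|_G\le1000MK\bar s .$$

**Step 3: regression.** Define
$$\chi_i=\sum_J\big(\langle\widehat A^{k^*}_{i,J},c_J(v_0)\rangle-f_i\big)^2,$$
where the sum runs over the good sets $J\subset S_i$ drawn in round $k^*$. Goodness gives
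$$\|\chi\|_1\le M\big(72K\lambda\|\Delta^{k^*}\|_G^2+2\|\phi\|^2\big)\le CM^3K^4\bar s^2/p+2M\|\phi\|^2 .$$

Every row is active for at least one of the corresponding specialists. Apply Lemma C.2 and (F3) to each of them and sum. In (F3), we use $\mathbb E\max_iY_i^2\le C\sigma^2L$, and the fact that the expected regret against $Y$ equals the expected regret against $f$. Clipping only reduces the latter.

Since $\log|\mathcal E|\le CrL$, we obtain (3) with $D=CM\sigma^2KL^2$. Lemmas C.1 and C.3, together with $M\le9rL(e\mu/\rho)^r$, give the stated error bound.

**Running time.** There are $M(T+1)$ programs. Each minimizes a convex quadratic over a Frobenius ball and a nuclear-norm ball, with polynomially bounded radii and smoothness. Projected gradient descent reaches accuracy one in polynomially many steps. ∎

## Appendix H. Proof of Theorem 3.5

We use the standard encoding of a product as a triangular linear system. Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^r$, and let $b=p/(rm)$. Take $b$ copies of each loading
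$$v_{0,a}=\tfrac12e_0,\qquad v_{t,a}=\tfrac12(e_t-z_{t,a}e_{t-1}),\qquad t\in[k],\ a\in[m].$$
The response has loading $e_k/2$.

An example $(a_1,\dots,a_k)$ becomes a row with factors $u_0=1$ and $u_t=\prod_{l\le t}z_{l,a_l}$. The row observes the copies of $v_{0,1}$ and of each $v_{t,a_t}$. These entries equal $1/2$ and $0$ respectively, so they can be written down without knowing $z$.

The noisy label has mean $f_i=u_k/2$ and lies in $[-1,1]$. All entries of $A$ lie in $[-1,1]$. Thus Properties 3.1 and 3.2 hold.

For Property 3.3, take $x\in\mathbb R^r$ and let $b\mathcal O$ be the energy of $Vx$ on the observed columns. Telescoping gives $x_t^2\le4r\mathcal O$ for each $t$. The total energy is therefore at most $bm\|x\|^2\le4mr^2\,b\mathcal O$.

For Property 3.4, fix any path $(a_0,\dots,a_k)$. Every loading, including that of the response, is a combination of the $v_{t,a_t}$ with coefficients bounded by $2$. Averaging over all paths and copies gives coefficients bounded by $2/(mb)$, with squared norm at most $4r^2/p$. Since $\ell_j=\min\{\|w\|^2:Aw=A_{\cdot j}\}$, the property holds with $\mu=4r$.

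Place the fresh example at a uniform position among the $N$ rows. The rows are independent and identically distributed, so $\Omega$ is uniform and independent of them. Guess the sign of the prediction at that row. A wrong sign costs squared error at least $1/4$, so it occurs with probability at most $4\cdot\frac1{16}=\frac14$. ∎
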